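# Greedy learning of deep belief nets from one designed weight matrix can simulate any efficient learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the greedy algorithm for deep belief nets, in which each layer inherits the weights of the layer below and changes them by contrastive divergence, can simulate any polynomial-time learner that outputs a sampler. The simulation starts from one designed restricted Boltzmann machine that does not depend on the data. It makes one full-batch update per layer, with polynomially large weights and learning rate, on a training set of padded examples and one blank case. With high probability, the trained net reproduces the learner's distribution with exponentially small error. If the learner's model is autoregressive, the factorial up-pass is also an almost exact posterior. It follows that, from such starting points, the algorithm learns every efficiently samplable ensemble of belief nets, on average and with a nearly tight variational bound, if and only if infinitely-often one-way functions do not exist.

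## 1 Introduction

It is hard to say what can be learned by a procedure that never revisits its early decisions. Hinton, Osindero and Teh (2006) view a restricted Boltzmann machine (RBM) as an infinite directed net with tied weights, and they untie the weights one layer at a time. With maximum likelihood learning, a variational bound cannot decrease. This does not say how good the model becomes, and it does not apply to contrastive divergence, which is the rule that makes the procedure fast.

We determine the power of this procedure, up to polynomial factors, when its starting point can be designed. We allow constant padding, one blank training case and a single large update per layer. Under these conditions it is as powerful as any efficient algorithm that learns a sampler. The simulation has several features:

1. Only one weight matrix is supplied, and all layers have the same size. Every difference between layers is produced by the local learning rule.
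2. Nothing is assumed about the data distribution.
3. The guarantee concerns the true log probability of every image, and sampling takes one down-pass.
4. There is no fine-tuning, and no layer influences the training of a lower one.
5. If the simulated model is autoregressive, the transposed generative weights give almost exact inference.

The closest earlier results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who show that stochastic gradient descent on a designed net can simulate any efficient supervised learner. We borrow their plan of storing examples in weights and processing them with a circuit. Their nets are feed-forward, with every layer designed separately and all layers trained together. Here one symmetric matrix has to turn itself into all the layers, and the result has to work in reverse as a generative model.

Section 2 states the algorithm and the main theorem. Section 3 lays out a circuit inside an RBM, and section 4 shows how the blank case selects the part of it that each layer uses. Sections 5 and 6 analyze training and generation. Section 7 characterizes when the algorithm can eliminate explaining away from arbitrary belief nets.

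## 2 Learning by progressive untying

Deep belief nets of exponential size can represent any positive distribution (Sutskever and Hinton, 2008; Smirnov, 2026), but much less is known about training them. Greedily added layers can give small gains (Theis et al., 2011), and Arnold and Ollivier (2012) propose a different layer-wise objective. Arora et al. (2014) learn random sparse nets by another algorithm. Jiang et al. (2018) prove consistency of contrastive divergence in fully observed exponential families. We keep the original rule and the original way of initializing each layer.

An RBM has binary units on two sides, which we call even and odd. Its weights and biases form a vector $\theta$. Given a state $v$ of either side, $P_\theta(\cdot|v)$ turns on each opposite unit independently with probability $\sigma(\text{input})$, where $\sigma$ is the logistic function. Let $q_\theta(v)$ be the vector of these probabilities. For vectors $v,h$ on opposite sides, let $\phi(v,h)=\phi(h,v)$ have entry $v_ih_j$ for each weight, and entries $v_i$ and $h_j$ for the biases.

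Level $k$ of the deep net is a copy of the side with the parity of $k$, and layer $k$ connects levels $k$ and $k+1$. The training cases start at level 0. Given initial parameters $\theta_{-1}$, the algorithm performs the following for $k=0,\dots,L$:

1. For each case $v$, sample $h\sim P_{\theta_{k-1}}(\cdot|v)$ and $v'\sim P_{\theta_{k-1}}(\cdot|h)$. With $q=q_{\theta_{k-1}}$, set
$$\theta_k=\theta_{k-1}+\eta\sum_{\text{cases}}\big[\phi(v,q(v))-\phi(v',q(v'))\big].\tag{1}$$
2. Freeze $\theta_k$ as layer $k$.
3. Replace each case $v$ by a sample from $P_{\theta_k}(\cdot|v)$.

Eq. 1 is one-step contrastive divergence (Hinton, 2002), with the usual use of hidden probabilities in the statistics (Hinton, 2012).

The generative model $p$ draws its top two levels from the RBM $\theta_L$, and then draws level $k$ from level $k+1$ using $P_{\theta_k}$. The up-pass $Q$ uses the same parameters in the opposite direction. The variational bound is
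$$\mathcal B(v)=\log p(v)-KL\big(Q(\cdot|v)\,\|\,p(\cdot|v)\big),\tag{2}$$
where the divergence is over all hidden levels.

### 2.1 What can be simulated

A *sequential model* $\omega$ generates bits $y_1,\dots,y_m$ in order. It sets $y_i=1$ with probability $\sigma(g_i)$, where $g_i$ is a fixed-point number computed by a circuit from $y_1,\dots,y_{i-1}$. The last $n$ bits are the image $x$, with distribution $p_\omega$, and the others are latent. The model is *autoregressive* if $m=n$.

A *learner* is a randomized polynomial-time algorithm that turns examples into a sequential model, with $m$ determined by $n$ and with polynomially bounded $|g_i|$. This includes every learner that outputs a sampling circuit in the sense of Kearns et al. (1994), up to exponentially small total variation: use $g_i=0$ for the circuit's coins and $g_i=\pm n$ for its outputs.

A *set-up* consists of $\theta_{-1}$, $\eta$, $L$, a number of examples $M$, and a constant padding $x\mapsto\bar x$. It must be computable from $n$ in polynomial time, with sides of equal size and all numbers polynomially bounded. Its training set consists of $M$ independent padded examples and one all-zero case.

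**Theorem 1.** *For every learner and every polynomial $1/\varepsilon>1$, there is a set-up with the following property for all large $n$ and every distribution $\mu$ on $\{0,1\}^n$. Training on examples from $\mu$ can be coupled with a model $\omega$, distributed as the learner's output on such examples, so that with probability at least $1-\varepsilon$:*

*(i) $|\log p(\bar x)-\log p_\omega(x)|\le e^{-n}$ for every $x$.*

*(ii) If the model is autoregressive, then $KL(Q(\cdot|\bar x)\|p(\cdot|\bar x))\le\varepsilon$ for every $x$.*

The main obstacle is that accurate layers stop the algorithm. If a layer encodes and reconstructs all its cases deterministically, the next update is zero, and the next layer simply maps the data back. We therefore arrange for the real examples to be reconstructed while the blank case never is.

## 3 Computing with tied weights

Write $g_i$ in two's complement as a sum of bits with fixed coefficients $\alpha_l$. Choose a polynomial $s\ge m\ge n$ that bounds $\sum_l|\alpha_l|$ and the numbers of examples and coins that the learner uses. Set
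$$\eta=16s^2,\qquad \delta=\frac{\varepsilon}{60s},\qquad M=\Big\lceil\frac{800s^2}{\varepsilon}\Big\rceil,\qquad J=2\Big\lceil\frac{6s}{\delta}\Big\rceil .$$
Choose an integer $\ell=O(\log n)$ such that $\rho=\sigma(-\ell)$ lies between $\delta/(3M)$ and $\delta/M$. Let $N$ be the total number of units, which will be polynomial, and let $G=10N\eta$.

A quantity is *negligible* if it is at most $\mathrm{poly}(n)e^{-\eta/4}$. A unit is *sure* to take a value if its input has the corresponding sign and magnitude at least $\eta/4$.

### 3.1 The work units

We define a reference parameter vector $\theta^*$, in which unspecified entries are zero. It has the following *work units*.

A *gate* computes a conjunction of literals in distinct units on the opposite side, which we say it *reads*. Its weights from these units are $\pm G$. Its bias is chosen so that the bias and these weights together contribute
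$$\tfrac32\eta-G\cdot(\text{number of false literals}).\tag{3}$$
Gates with one literal move a value to the other side, so any Boolean circuit can be built from gates.

There is one even *source* for each $y_i$, with bias zero. It is read by two odd gates, its *holders*, which compute $y_i$ and $1-y_i$.

There are $J$ *slots* for storing examples. Each slot has an even *trigger* with bias $-\ell$. For each pixel $i$ and each $c\in\{0,1\}$, it also has:

- an even *helper* gate, which reads a holder and computes $[x_i\ne c]$;
- an odd *cell* $(i,c)$, with bias $\frac32\eta$, weight $\eta$ to the trigger and weight $-G$ to that helper.

One odd gate with no literals, the *lock*, has weight $-G$ to every trigger.

A cell has value 1 unless learning has *erased* it, in which case it has value 0. A slot stores $x$ when exactly its cells $(i,x_i)$ are erased. We group the slots in pairs and call a pair *useful* if exactly one of its slots stores an example.

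A circuit $\Gamma_0$ reads the cells and finds the first $s$ useful pairs. From each it takes the example, and a coin given by which slot was filled. It then runs the learner to compute $\omega$. For $1\le i\le m$, a separate circuit $\Gamma_i$ computes the bits of $g_i$ from $\omega$ and $y_1,\dots,y_{i-1}$. Its output gates are odd and have weights $\alpha_l$ to source $i$. Finally, we add isolated gates to equalize the two sides.

### 3.2 The schedule

At each level of its side, a work unit is designated *open* or *closed*. At levels $-1$ and $0$, only the visible sources and their holders are open. (Level $-1$ is used only in the analysis.) Layer $k$ either opens some units, closes some units, or is idle, where the change is from level $k-1$ to level $k+1$. The operations are:

1. For each slot in turn, open its trigger and helpers, leave the next layer idle, and close them with the following layer. The middle layer is the slot's *writing layer*.
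2. For each latent source, open it and then, with the next layer, open its holders.
3. Open the lock, then the cells, then the gates of $\Gamma_0,\dots,\Gamma_m$ one at a time in topological order.
4. For $i=m,\dots,1$, close the holders of source $i$, close that source with the next layer, and then close the gates of $\Gamma_i$ in reverse order.
5. Close the gates of $\Gamma_0$ in reverse order, then the cells, then the lock.

We insert idle layers where parity requires them. We also end with enough idle layers that everything is closed at levels $L-1$, $L$ and $L+1$. Closing gates in reverse order is the uncomputation of Bennett (1973). It ensures that:

(∗) *Every unit read by an open gate is open at the adjacent levels.*

## 4 A training case that programs the weights

Symmetric nets can run clocked computations as their energy falls (Orponen, 1996). We use a clock to control the statistics that the blank case contributes to Eq. 1.

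Add an *anchor* unit and a *mode* unit to each side, and give the mode units bias $G$. Add clock units $\kappa_{-1},\dots,\kappa_{L+1}$, with $\kappa_j$ on the side of level $j$.

For an assignment $y$, define the *intended state* $v^k(y)$ as follows. The open sources, cells and gates take their Boolean values. The anchor and mode units are on. All triggers, closed units and clock units are off. The padded image is $\bar x=v^0(y)$, which consists of $x$, two ones, and zeros.

The blank case will follow a fixed *script*. Let $\beta_k=0$ if layer $k$ opens units or is a writing layer, and let $\beta_k=1$ for all other $k$. Put $r_{-2}=0$. For $-1\le k\le L+1$, let $r_k$ be the following state of the side of level $k$:

- the work units that are closed at level $k$ are **on**, and the open ones are off;
- the mode unit equals $\beta_k$, and the anchor is off;
- the clock unit $\kappa_j$ is on exactly when $j\le k$.

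### 4.1 Making the blank case follow the script

We introduce scales $C$, $H$ and $K$ in turn. Each is $100N^2$ times the largest parameter magnitude defined before it.

Call the work and mode units *controlled*. Let $e_k$ be the restriction of $2r_k-1$ to them, except that $e_{-2}=0$. For $j\le L$, give $\kappa_j$ the weights $C(e_{j+1}-e_{j-1})$ to the opposite controlled units. Add $Ce_{-1}$ to the biases of the odd controlled units, and give them weights $-Ce_{-1}$ to the even anchor.

Give $\kappa_{-1}$ bias $H$ and the other clock units bias $-H$. Join consecutive clock units by weight $2H$, and join each clock unit to the opposite anchor by weight $-6H$. Give each anchor bias $-K$, and join the anchors by weight $3K$. This completes $\theta^*$.

**Lemma 1.** *Suppose that every entry of $\theta-\theta^*$ has magnitude at most $4\eta$. Given $r_k$, for $-2\le k\le L$, every opposite unit is sure to take its value in $r_{k+1}$. Given any state with the anchor on and the clock units off, the opposite anchor and mode units are sure to be on, the opposite clock units are sure to be off, and the terms involving $C$ contribute zero to the controlled units.*

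*Proof.* Given $r_k$, the terms involving $C$ telescope to $Ce_{k+1}$, which dominates all other input to the controlled units. An opposite clock unit $\kappa_j$ receives at least $H$ from the terms involving $H$ if $j\le k+1$, and $-H$ otherwise. The anchor's input is dominated by its bias $-K$.

In the second situation, the opposite anchor receives about $2K$, and each clock unit is dominated by the weight $-6H$. The added biases cancel against the weights from the even anchor. The mode unit therefore receives at least $G-4N\eta$. ∎

### 4.2 A telescoping sum

By Lemma 1, the blank case is in state $r_{k-2}$ at level $k$ and is reconstructed as $r_k$. Up to negligible error, its contribution to Eq. 1 is
$$\eta\big[\phi(r_{k-2},r_{k-1})-\phi(r_k,r_{k+1})\big].\tag{4}$$
These terms telescope, much as the layer derivatives do in the tied net of Hinton et al. (2006). We choose
$$\theta_{-1}=\theta^*-\eta\big[\phi(r_{-2},r_{-1})+\phi(r_{-1},r_0)\big],$$
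and in section 5 we prove that
$$\theta_k=\theta^*-\eta\big[\phi(r_{k-1},r_k)+\phi(r_k,r_{k+1})\big]+\Delta_k+\text{negligible}.\tag{5}$$

The vector $\Delta_k$ is a *record* of the slots whose writing layers lie below $k$. By this we mean three things:

- Its entries lie in $[-\eta,0]$.
- It is supported on parameters that involve a trigger or an erased cell of one of those slots.
- It equals $-\eta$ on the bias of each erased cell and on that cell's weights to the even anchor and mode units.

The bracket in Eq. 5 subtracts an *offset* from each input. For a unit $i$ at level $k$, given a state $h$ of level $k+1$, the offset is
$$\eta\, r_{k,i}\,\big(2+\langle r_{k-1}+r_{k+1},h\rangle\big).\tag{6}$$
For a unit $j$ at level $k+1$, given $v^k(y)$, we have $\langle r_k,v^k(y)\rangle=\beta_k$, so the offset is
$$\eta\,(r_{k-1,j}+r_{k+1,j})(1+\beta_k).\tag{7}$$

A closed work unit thus has offset at least $2\eta$ in either direction. An open one has offset zero, except that a newly opened unit has offset $\eta$ in the upward direction. The constant $\frac32\eta$ in Eq. 3 separates these cases.

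**Lemma 2.** *Suppose that Eq. 5 holds for some $k\ge-1$, with $\Delta_k$ a record. Then $\theta_k$ acts as follows for every $y$.*

*(a) Given $v^k(y)$, every opposite unit is sure to take its value in $v^{k+1}(y)$, except that a newly opened latent source is sure to be 0.*

*(b) Given $v^{k+1}(y)$, every opposite unit is sure to take its value in $v^k(y)$, with two exceptions. Up to negligible error, an open trigger has input $-\ell$, and source $i$ at its last open level has input $g_i$. This remains true if an open trigger at level $k+1$ is turned on.*

*(c) Let $k$ be a writing layer. Given $v^k(y)$ with its open trigger turned on, the opposite side is sure to be $v^{k+1}(y)$ with that slot's cells $(i,x_i)$ turned on. Given this state, level $k$ is sure to be $v^k(y)$ with the trigger on.*

Appendix A checks each type of unit.

## 5 Storing examples by contrastive divergence

Say that an example *fires* in a slot if the slot's open trigger is on in the sample $h$ that step 1 draws for that example. Assume for now that all sure units take their sure values and that no slot has two firings.

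We prove Eq. 5 by induction. We show at the same time that example $x$ is represented at level $k$ by $v^k(0,x)$, where $0$ denotes the latent bits. Both claims hold initially. Consider the update from $\theta_{k-1}$ to $\theta_k$.

The blank case contributes Eq. 4, which advances the bracket in Eq. 5 by one step.

For an example that does not fire, Lemma 2(b) shows that $h$ is the intended state of level $k-1$, except that a source at its last open level may have been resampled. No other open unit at level $k-1$ or $k$ depends on that source. Lemma 2(a) then gives $v'=v$, so the example contributes exactly zero.

For an example that fires, apply Lemma 2(c) and round the probabilities of sure units to 0 or 1. Then $v'\ge v$ and $q(v')\ge q(v)$, and the only differences are at the trigger and the cells $(i,x_i)$. The contribution therefore has entries in $[-\eta,0]$, supported on parameters involving those units. The anchor and mode units are on, so each of these cells loses $\eta$ from its bias and from both of the corresponding weights. This is what it means to erase them. Triggers and cells of other slots are off, so no parameter is changed by two different slots. Hence $\Delta_k$ is a record.

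Each case adds at most $2\eta e^{-\eta/4}$ of rounding error to each parameter, so the accumulated error stays negligible. Lemmas 1 and 2(a), applied to $\theta_k$, now carry every case to its stated representation at level $k+1$. This completes the induction.

It remains to bound the probability that our assumptions fail. Training samples polynomially many units, so sure units fail with negligible total probability. By Lemma 2(b), the firings can be coupled, with negligible error, to an $M\times J$ array of independent Bernoulli($\rho$) variables that is independent of the examples. Since $J\le14s/\delta$, this array has the following properties:

- Some slot has two firings with probability at most $J\delta^2<\varepsilon/4$.
- Some example fires twice with probability at most $M(J\rho)^2\le196s^2/M<\varepsilon/4$.
- Each pair of slots has exactly one firing with probability $2M\rho(1-\rho)^{2M-1}\ge\delta/3$. The expected number of such pairs is at least $2s$, so there are fewer than $s$ with probability at most $e^{-s/4}$.

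Condition on the absence of these three events. This condition is independent of the examples and is invariant under exchanging the slots within any pair. The first $s$ useful pairs therefore supply independent examples from $\mu$ and independent fair coins, and the resulting $\omega$ has exactly the learner's output distribution. When the condition fails, define $\omega$ by an independent run of the learner. For large $n$, the total probability of failure is below $\varepsilon$.

## 6 Generating from the trained net

### 6.1 The associative memory

The top RBM contains the whole construction, so we must check that its equilibrium distribution has no unwanted modes.

The terms involving $K$ contribute $K$ to the unnormalized log probability when both anchors are on, and at most zero otherwise. All other terms have total magnitude at most $K/50$, and there are $2^N$ states. So both anchors are on, except with negligible probability. When the opposite anchor is on, a clock unit receives at most $-3H$ from the terms involving $H$, so the clock units are off. By Lemma 1, the mode units are then on.

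Condition on these values, and compare a configuration of the work units with the all-zero configuration. In $\theta^*$, charge each bias to its unit and each literal's weight to the gate that reads it. Charge the weights $\alpha_l$ to their sources, the trigger–cell and helper–cell weights to the cells, and the lock–trigger weights to the triggers. Each active unit is charged at most $\frac52\eta$.

Every work unit is closed at the top, and $\beta_{L-1}=\beta_L=\beta_{L+1}=1$. Eq. 5 therefore subtracts $2\eta$ from each work unit's bias and $2\eta$ from its weight to the opposite mode unit. Its other changes are non-positive or negligible. So a configuration with $a$ active work units has relative probability at most $e^{-a\eta}$. The sum of these over nonzero configurations is at most $(1+e^{-\eta})^N-1$, which is negligible.

The associative memory is thus concentrated on the intended top state, which is known in advance and does not depend on $y$.

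### 6.2 The down-pass

By Lemma 2(b), the down-pass first recovers the cells from the learned parameters and computes $\omega$. It then samples $y_1,\dots,y_m$ with inputs $g_1,\dots,g_m$ and carries $x$ to level 0. A trigger may turn on along the way, but this does not affect the intended values at lower levels. Hence $|p(\bar x)-p_\omega(x)|$ is negligible. Since $p_\omega(x)\ge e^{-n(s+1)}\ge e^{-2s^2}$ and $e^{-\eta/4}=e^{-4s^2}$, part (i) of Theorem 1 follows.

Now suppose that $m=n$. By Lemma 2(a), the up-pass follows the intended path except with negligible probability. The generative probability of this path is $p_\omega(x)(1-\rho)^J$, up to negligible relative error. On every other path, the log probabilities under $p$ and $Q$ are polynomially bounded. Therefore
$$\mathcal B(\bar x)\ge\log p_\omega(x)-2J\rho-\text{negligible}.$$
We have $2J\rho\le28s/M<\varepsilon/2$, so part (ii) follows from part (i) and Eq. 2. ∎

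## 7 When can explaining away be eliminated?

If two layers have a positive joint distribution and exactly factorial conditionals in both directions, they form an RBM (Hinton et al., 2006, Appendix A). Shekhovtsov et al. (2022) give an approximate version and note that nearly deterministic layers can escape it. Theorem 1 shows that contrastive divergence can build such layers. For autoregressive learners, the starting point need not even depend on the learner.

**Corollary.** *For all polynomials $T$ and $1/\varepsilon>1$, there is one set-up with the following property. Take any autoregressive learner whose running time and $|g_i|$ are at most $T(n)$. For all large $n$ and every $\mu$, training can be coupled with its output $\omega$ so that, with probability at least $1-\varepsilon$,*
$$\mathbb E_\mu\mathcal B(\bar x)\ge\mathbb E_\mu\log p_\omega(x)-\varepsilon .$$

*Proof.* Following Levin (1973), run the first $n$ programs for $T(n)$ steps each. Replace malformed outputs by the uniform model, clip each $g_i$ to $[-T,T]$, and select the model that scores best on fresh examples. Log probabilities have magnitude at most $n(T+1)$. By Hoeffding's inequality, polynomially many examples select a model within $\varepsilon/3$ of the best, except with probability $\varepsilon/3$. Apply Theorem 1 to this learner with accuracy $\varepsilon/3$. ∎

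Now let the data come from an arbitrary logistic belief net, however deep or densely connected. Writing $\mathcal H$ for entropy and $\bar\mu$ for the padded distribution, we have
$$-\mathbb E_\mu\mathcal B(\bar x)-\mathcal H(\mu)=KL(\bar\mu\|p)+\mathbb E_\mu KL\big(Q(\cdot|\bar x)\|p(\cdot|\bar x)\big).\tag{8}$$
This is small exactly when the learned model is accurate and its factorial up-pass is accurate too.

An *ensemble* is a randomized polynomial-time algorithm that, given $n$, outputs a logistic belief net with rational weights and $n$ visible units. A polynomial-time function is *infinitely-often one-way* if no randomized polynomial-time algorithm inverts it on random inputs with inverse-polynomial probability at all large input lengths.

**Theorem 2.** *The following are equivalent.*

*(a) There is no infinitely-often one-way function.*

*(b) For every ensemble and every polynomial $1/\varepsilon>1$, some set-up makes the quantity in Eq. 8 at most $\varepsilon$ for all large $n$, with probability at least $1-\varepsilon$ over the true net, the examples and the training.*

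The proof is in Appendix B. The link between one-way functions and average-case learning by unrestricted algorithms is due to Impagliazzo and Levin (1990) and was developed by Hirahara and Nanashima (2023). What is new is that the fixed rule of Eq. 1 reaches the same limit.

## 8 Conclusion

From a designed starting point, progressive untying can learn any samplable model that an efficient algorithm can learn. Freezing lower layers, inheriting their weights and using contrastive divergence together cost only a polynomial factor. For autoregressive models, the same is true of using the transposed weights for inference.

The result has definite limits. It says nothing about small random initial weights or about many small updates per layer. It uses padding and a blank case, and its polynomial overhead is far too large for practical use. Theorem 2 concerns typical nets from an ensemble and does not recover their hidden variables.

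There are two consequences for further work:

1. A proof that greedy learning fails where some other efficient learner succeeds must restrict the initialization, the architecture or the training regime. Greediness and locality alone are not enough.
2. Proving that explaining away cannot always be eliminated, in the sense of Theorem 2, is equivalent to proving that infinitely-often one-way functions exist.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.

Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.

Arnold, L. and Ollivier, Y. (2012). Layer-wise learning of deep generative models. arXiv:1212.1524.

Arora, S., Bhaskara, A., Ge, R., and Ma, T. (2014). Provable bounds for learning some deep representations. *ICML*.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17.

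Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14.

Hinton, G. E. (2012). A practical guide to training restricted Boltzmann machines. In *Neural Networks: Tricks of the Trade*. Springer.

Hinton, G. E., Osindero, S., and Teh, Y.-W. (2006). A fast learning algorithm for deep belief nets. *Neural Computation*, 18.

Hirahara, S. and Nanashima, M. (2023). Learning in Pessiland via inductive inference. *FOCS*.

Impagliazzo, R. and Levin, L. A. (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *FOCS*.

Jiang, B., Wu, T.-Y., Jin, Y., and Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 46.

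Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission*, 9.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8.

Shekhovtsov, A., Schlesinger, D., and Flach, B. (2022). VAE approximation error: ELBO and exponential families. *ICLR*.

Smirnov, G. (2026). Deep belief networks are exact. arXiv:2609.05572.

Sutskever, I. and Hinton, G. E. (2008). Deep, narrow sigmoid belief networks are universal approximators. *Neural Computation*, 20.

Theis, L., Gerwinn, S., Sinz, F., and Bethge, M. (2011). In all likelihood, deep belief is not enough. *Journal of Machine Learning Research*, 12.

## Appendix

### A Proof of Lemma 2

Lemma 1 handles the anchor, mode and clock units and removes the terms involving $C$. For the work units it suffices to obtain a margin of $\eta/2-s$, which exceeds $\eta/4$ by more than the negligible error. We use three observations.

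- By (∗), a closed unit receives nothing from the gates that read it.
- A gate is on only if all its literals are true. Its feedback to a unit that it reads therefore has the sign of that unit's intended value.
- Every weight changed by $\Delta_k$ has an endpoint that is an erased cell or a past trigger, and these units are off. So $\Delta_k$ only lowers the inputs of units that should be off.

We now prove (a) and (b), first with all triggers off in the given state.

*Gates.* A closed gate has input at most $\frac32\eta+s-2\eta$. An open gate with value 0 has input at most $\frac32\eta+s-G$. An open gate with value 1 has input at least $\frac32\eta-s-\eta$. In the last case the extra inhibitory weights do nothing, because cells are closed while helpers are open, and triggers are closed while the lock is open.

*Cells.* A closed cell has input at most $\frac32\eta-2\eta$. When a cell is open, its trigger and helper are closed. Its input is at least $\frac32\eta-\eta$ if it is unerased, and at most $\frac32\eta-3\eta$ if it is erased.

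*Triggers.* If any cell is open, the lock is on, and its weight $-G$ outweighs the input of at most $2n\eta$ from the cells. So a closed trigger has input at most $-2\eta$. An open trigger receives nothing from the cells or the lock. Its input is $-\ell-\eta$ in the upward direction and $-\ell$ in the downward direction.

*Sources.* A closed source has input at most $s-2\eta$. If its holders are open in the given state, exactly one of them is on, and the source's input has the intended sign and magnitude at least $G-s$. Two cases remain. A newly opened latent source has upward input $-\eta$. At the last open level of source $i$, no reader is open above it, the offset is zero, and the outputs of $\Gamma_i$ are open. Its downward input is therefore $g_i$.

For the last sentence of (b), suppose that an open trigger at level $k+1$ is on. It adds $\eta$ to each of its cells. It was closed at level $k-1$, so by Eq. 6 the offset of those cells is at least $3\eta$, and they stay off. Its only other effects on work units are to inhibit closed ones.

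For (c), we have $\beta_k=0$ and the trigger is open, so the offset of a closed odd unit is exactly $2\eta$. A cell of the slot has input $\frac32\eta+\eta-2\eta=\eta/2$, minus $G$ if its helper is on. So exactly the cells $(i,x_i)$ turn on. The only other work unit affected is the closed lock, which is further inhibited.

In the reverse direction, these cells give the trigger input $n\eta-\ell$. They inhibit only helpers that are already off, and they can only increase the offsets in Eq. 6. The gates that read them are closed, and Eq. 3 never exceeds $\frac32\eta$, so those gates stay off. All other work units keep their intended values. ∎

### B Proof of Theorem 2

We use two published results in their infinitely-often forms.

- (Impagliazzo and Luby, 1989.) If (a) holds, then for every polynomial-time function $F$ and every inverse polynomial $\tau$, there is a randomized polynomial-time algorithm $I$ with the following property. For uniform $u$ of any large length, $(F(u),I(F(u)))$ is within total variation $\tau$ of $(F(u),u)$.
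- (Håstad et al., 1999.) If (a) fails, there is a polynomial-time generator from $\lfloor n/2\rfloor$ bits to $n$ bits that no randomized polynomial-time test distinguishes from uniform with inverse-polynomial advantage for all large $n$.

**(a) implies (b).** Suppose that the ensemble uses $d\ge1$ coins to choose a net $w$ with visible distribution $\mu_w$. Put $\gamma=\varepsilon^2/(200n)$ and $T=\lceil d/\gamma\rceil$. Let $x^1,\dots,x^T$ be independent examples from $\mu_w$.

We may sample each example from polynomially many coins with total variation error $2^{-n}$. This changes the entropies and bounded losses below by exponentially small amounts, which the constants absorb.

The mutual information between $w$ and $x^t$, given $x^{<t}$, is non-increasing in $t$ by exchangeability. These informations sum to at most $d$. Hence
$$\mathcal H(x^T|x^{<T})\le\mathbb E_w\mathcal H(\mu_w)+\gamma .$$

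Let $F$ run this experiment and choose an index $i$, with each index having probability at least $1/(2n)$. It outputs $n$, $i$, $x^{<T}$ and the first $i-1$ bits of $x^T$. Let $a_i$ be the conditional probability that the next bit is 1.

Invert $F$ with $\tau=\gamma^2/(2n)$ and read the next bit from the preimage. The average $\tilde a_i$ of $\lceil\gamma^{-4}\rceil$ independent runs satisfies $\mathbb E|a_i-\tilde a_i|\le2\gamma^2$ for each $i$. Clip it to $[\gamma,1-\gamma]$ to obtain $\hat a_i$. The divergence between the corresponding Bernoulli distributions satisfies
$$\mathbb E\,KL(a_i\|\hat a_i)\le\mathbb E\frac{(a_i-\hat a_i)^2}{\hat a_i(1-\hat a_i)}\le\frac2\gamma\big(4\gamma^2+2\gamma^2\big)=12\gamma .$$
Rounding the log odds to within $\gamma$ costs at most another $\gamma$ per bit.

Hard-wiring $x^{<T}$ and the inverter's coins gives an autoregressive learner with $\mathbb E\,KL(\mu_w\|p_\omega)\le15n\gamma$. By Markov's inequality, this divergence is at most $\varepsilon/3$, except with probability $\varepsilon/3$. Theorem 1, applied with accuracy $\varepsilon/3$, gives (b).

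**(b) implies (a).** Suppose that (a) fails. Implement the generator as a belief net with fair root units and with gates whose inputs have magnitude at least $n$. Its visible distribution $\mu$ is exponentially close to the generator's output, so $\mathcal H(\mu)\le\frac n2\log2+o(1)$.

Run the set-up given by (b), with $\varepsilon=1/10$, on examples that we generate from this net. For fixed sampled states, each update amplifies numerical error by at most a polynomial factor. So polynomially many bits of precision suffice to simulate training.

Given $x$, perform one up-pass. Let $f(x)$ be the log generative probability of the path, without the top partition function $Z$, minus its log probability under $Q$. Then $f$ is efficiently computable, $|f|\le R$ for some polynomial $R$, and its mean given $x$ is $\mathcal B(\bar x)+\log Z$.

For uniform $x$, Eq. 2 and Jensen's inequality give $\mathbb E\,\mathcal B(\bar x)\le-n\log2$. So, with probability at least $9/10$ over training, the mean of $f$ under $\mu$ exceeds its mean under the uniform distribution by at least $n/4$.

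The test estimates this difference to within 1 by sampling, with exponentially small probability of error. If the estimate is at least $n/5$, it accepts a challenge $x$ with probability $(f(x)+R)/(2R)$. Otherwise it tosses a fair coin. Its advantage is inverse-polynomial for all large $n$, which contradicts the choice of the generator. ∎
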